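# Deepest Benders Cuts at the Cost of Classical Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders Decomposition (BD) is a standard method for two-stage stochastic programs, and its progress depends on which cuts are selected. The deepest cuts of Hosseini and Turner are defined by a projection problem that couples all $K$ scenarios, whereas a classical iteration solves each scenario subproblem once. In this paper, we ask how many classical subproblem solves a nearly deepest cut requires. We introduce a Running Projections Algorithm, which solves each scenario once and attains in expectation a fraction $1-O(\Lambda^2\log K/K)$ of the maximum Euclidean depth, where $\Lambda$ bounds the slopes of the cuts. We then consider any $\ell_p$-norm with $1<p<\infty$, any $\Lambda\ge1$ and any budget of $N\ge K$ solves. The smallest relative loss of depth that a randomized method can guarantee in all dimensions is, up to factors depending only on $p$,

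$$\frac1K\sum_{t=N-K+1}^{N}\min\Big\{1,\frac{\Lambda^r}{t^{r-1}}\Big\},\qquad r=\min\{p,2\}.$$

In particular, the logarithm is unavoidable with $K$ solves and disappears with $2K$. For $p\in\{1,\infty\}$, no budget improves the dimension-free guarantee of classical cuts. Finally, we show that guided projections can need a factor of order $K$ more solves than necessary, and that stochastic projections and separable normalizations can lose most of the depth however large $K$ is.

## 1. Introduction

The decomposition of Benders (1962) replaces a large linear subproblem by cuts on its value function. It is especially useful in two-stage stochastic programming, where the subproblem splits by scenario (Van Slyke and Wets 1969) and each scenario can contribute its own cut (Birge and Louveaux 1988).

Many cuts separate a given master solution, and a long line of work concerns the choice among them. Magnanti and Wong (1981) select nondominated cuts, Fischetti et al. (2010) select cuts from minimal infeasible subsystems, and Conforti and Wolsey (2019) select facets. Hosseini and Turner (2021) select the *deepest* cut, the one farthest from the master solution, and show that finding it amounts to projecting that solution onto the epigraph of the value function.

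To retain fast solvers for the classical subproblem, Hosseini and Turner propose two algorithms. Their Guided Projections Algorithm (GPA) solves the whole subproblem at a sequence of approximate projections. Their Stochastic Projections Algorithm (SPA) computes a projection from a sample of scenarios and solves the other scenarios there. Both obtain depth from classical solves, but neither comes with a bound relating the two. We may therefore ask: *How many classical subproblem solves does a nearly deepest cut cost?*

The closest results come from stochastic optimization. Higle and Sen (1991) and Lan et al. (2012) build statistical lower models from sampled subproblems solved at changing points. Shalev-Shwartz and Zhang (2013, Section 4) show that one incremental pass over $K$ independent examples gives a dual solution with additive error $O(\log K/K)$ for regularized linear prediction. Our Euclidean algorithm adapts their incremental dual update. Passes in random order are analyzed by Shamir (2016) and Sherman et al. (2021). The lower bounds of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016) concern finding a good primal point, and those of Hazan and Kale (2014) concern regret. Our task differs because the cuts are the output: each scenario must contribute, even when a small sample already locates the projection.

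We go beyond these studies by (i) guaranteeing relative depth on every fixed instance, for all $1<p<\infty$, (ii) proving matching lower bounds at every budget $N\ge K$, including the logarithmic transition between $K$ and $2K$, and (iii) quantifying what the existing methods lose. Sections 1.1 and 1.2 describe the model. Section 2 presents the algorithms, first for Euclidean depth and then for $\ell_p$-norms. Section 3 establishes their optimality, Section 4 examines existing methods, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Multi-Cut Benders Decomposition

Consider a problem with $K$ equally likely scenarios,

$$\min_{y\in Y}\ \frac1K\sum_{k=1}^KQ_k(y),\qquad Q_k(y)=f^\top y+\min\{c_k^\top x:\ A_kx\ge b_k-B_ky,\ x\ge0\}.$$

We assume that all $Q_k$ are finite on a known polyhedron $D\subseteq\mathbb R^n$ containing $Y$. The master problem approximates the epigraph

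$$\mathcal E=\{(y,\eta)\in D\times\mathbb R^K:\ \eta_k\ge Q_k(y)\ \text{for all }k\}.$$

A *solve* of scenario $k$ at $\bar y\in D$ calls an oracle that returns the classical cut

$$\eta_k\ge\varphi(y)=Q_k(\bar y)+g^\top(y-\bar y).$$

Here $g=f-B_k^\top u$ for an optimal vertex $u$ of the dual subproblem. We fix conjugate exponents $p$ and $q$, and assume $\|g\|_p\le\Lambda$ for every cut the oracle can return.

The incumbent is a point $(\hat y,\hat\eta)\notin\mathcal E$ with $\hat y\in D$. **We translate the incumbent to the origin throughout.** Thus $Q_k(y)_+=\max\{Q_k(y),0\}$ is the amount by which scenario $k$ exceeds its current estimate.

### 1.2. Depth of a Set of Cuts

We measure distances in the norm

$$\|(y,\eta)\|=\Big(\|y\|_q^q+\frac1K\sum_k|\eta_k|^q\Big)^{1/q},\tag{1}$$

which is the maximum norm when $q=\infty$. Let $d^*$ be the distance from the incumbent to $\mathcal E$. For a set $\mathcal C$ of cuts, let $d(\mathcal C)\le d^*$ be its distance to the points of $D\times\mathbb R^K$ that satisfy $\mathcal C$.

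By the duality between separation and projection (Hosseini and Turner 2021, Theorem 1), $d^*$ is the depth of an $\ell_p$-deepest cut. Likewise, $d(\mathcal C)$ is the depth of the deepest single inequality implied by $\mathcal C$ and $D$.

Let $\underline Q_k$ be the maximum of zero and the cuts in $\mathcal C$ for scenario $k$. For $q<\infty$, put $F_k(y)=\|y\|_q^q+Q_k(y)_+^q$. Then

$$(d^*)^q=\min_{y\in D}\frac1K\sum_kF_k(y),\qquad d(\mathcal C)^q=\min_{y\in D}\Big\{\|y\|_q^q+\frac1K\sum_k\underline Q_k(y)^q\Big\}.\tag{2}$$

**Remark 1.** The weight $1/K$ in (1) makes depth invariant under replication of the scenario set. It is only a scaling of the costs. All results apply to the unweighted norm after replacing $\Lambda$ by $K^{1/q}\Lambda$.

**Definition 1 (Attainable depth).** Consider randomized algorithms that know $D$ and the incumbent, access the $Q_k$ only through solves, and output the set $\mathcal C$ of cuts received. The *guarantee* of an algorithm is the infimum of $\mathbb E\,d(\mathcal C)/d^*$ over all dimensions, instances and oracles with $K$ scenarios and slope bound $\Lambda$. We write $\rho_p(K,N,\Lambda)$ for the supremum of the guarantees of algorithms making at most $N$ solves.

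Classical BD provides the baseline.

**Proposition 1.** *Solving every scenario at the incumbent gives $d(\mathcal C)\ge d^*/\|(1,\Lambda)\|_p$.*

## 2. Nearly Deepest Cuts from Classical Solves

Nothing requires all scenarios to be solved at the same point. We visit them in random order and update an approximate projection after each solve. Every solve then both supplies a cut and improves the point used for later scenarios.

### 2.1. Euclidean Depth

For $p=2$, the approximate projection can be maintained with a single vector.

**Algorithm 1: Running Projections Algorithm (RPA)**

1. Draw a uniformly random ordering $k_1,\dots,k_K$ of the scenarios. Set $G\leftarrow0$.
2. For $t=1,\dots,K$:
   - **Projection.** Let $y_t$ be the Euclidean projection of $-G/t$ onto $D$.
   - **Cut generation.** Solve scenario $k_t$ at $y_t$, obtaining a cut $\varphi_t$ with slope $g_t$.
   - **Update.** Set $\lambda_t=Q_{k_t}(y_t)_+/(1+\|g_t\|_2^2/t)$ and $G\leftarrow G+\lambda_tg_t$.
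3. Output the $K$ cuts.

**Theorem 1.** *For $p=2$, Algorithm 1 satisfies*

$$\mathbb E\,d(\mathcal C)^2\ \ge\ \Big(1-\frac{2\Lambda^2(1+\ln K)}{K}\Big)(d^*)^2.$$

Since $d(\mathcal C)\le d^*$, the same factor bounds $\mathbb E\,d(\mathcal C)/d^*$ from below. The algorithm has no parameters. Beyond the work of a classical iteration, it uses $O(n)$ operations and one projection onto $D$ per scenario.

### 2.2. $\ell_p$-norm Depth

We now allow any $1<p<\infty$ and any budget $N\ge K$. Early cuts are taken at poor points, so we give them small weights and solve their scenarios again at the end. Increasing weights are a known device for removing logarithms from stochastic gradient bounds (Lacoste-Julien et al. 2012). Here they must be arranged so that every scenario ends with the same total weight.

**Algorithm 2: Weighted Running Projections Algorithm**

1. Make $\nu=\max\{1,\lfloor N/(2K)\rfloor\}$ copies of each scenario. Put $K'=\nu K$ and $m=\min\{N-K',K'\}$. Let $\mu$ be the largest power of two with $\mu\le m+1$.
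2. List the $K'$ copies in uniformly random order. Give position $t$ the weight $w_t=\min\{1,2^{\lfloor\log_2t\rfloor}/\mu\}$.
3. For each $i\ge0$ with $2^i<\mu$, append the copies in positions $2^i,\dots,2^{i+1}-1$ in a fresh random order, each with weight $1-2^i/\mu$.
4. For each entry $k_t$ of the list, with $W_t=w_1+\dots+w_t$:
   - **Projection.** Let $y_t$ minimize $\Phi_t(y)=W_t\|y\|_q^q+\sum_{i<t}w_i\varphi_i(y)_+^q$ over $D$.
   - **Cut generation.** Solve $k_t$ at $y_t$, obtaining $\varphi_t$.
5. Output all cuts.

The algorithm makes $K'+\mu-1\le N$ solves, and it is a single unweighted pass when $N=K$. Put $r=\min\{p,2\}$ and

$$\omega(t)=\min\Big\{1,\frac{\Lambda^r}{t^{r-1}}\Big\},\qquad \varepsilon_p(K,N,\Lambda)=\frac1K\sum_{t=N-K+1}^N\omega(t).$$

Below, $c_p$ and $C_p$ denote positive constants depending only on $p$.

**Theorem 2.** *For $1<p<\infty$, $\Lambda\ge1$ and $N\ge K$, Algorithm 2 satisfies*

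$$\mathbb E\,d(\mathcal C)\ge\big(1-C_p\,\varepsilon_p(K,N,\Lambda)\big)d^*.$$

*For $p\ge2$, one can take $C_p=O(p^2)$.*

**Remark 2.** Both algorithms stay at $y_t=0$ until they find a cut violated by the incumbent, and both visit every scenario. Hence they always separate the incumbent. Their cuts come from finitely many dual vertices, so the usual proof of finite convergence of BD applies.

## 3. The Number of Solves Required

### 3.1. Lower Bounds

There are two obstructions to depth. The first is that a deep cut may have to combine many pieces of a value function. Its proof adapts the hard functions of Nemirovski and Yudin (1983), with random signs as in Braun et al. (2017).

**Theorem 3.** *Let $\Lambda\ge1$. Suppose an algorithm makes its solves at no more than $T$ distinct points, with any number of scenarios at each point. Its guarantee is at most $1-c_p\,\omega(T)$ if $1<p<\infty$, and at most $1/\|(1,\Lambda)\|_p$ if $p\in\{1,\infty\}$.*

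The second obstruction arises when the budget is close to $K$. The $j$-th scenario visited must be solved before the projection is known to better than order $\Lambda/\sqrt j$. Its cut is then deficient by order $\Lambda^2/j$, and only a few such cuts can be replaced.

**Theorem 4.** *Let $2\le p<\infty$, $\Lambda\ge1$ and $N\ge K$. If $M=N-K+\lceil\Lambda^2\rceil\le K/100$, then*

$$1-\rho_p(K,N,\Lambda)\ge c_p\,\frac{\Lambda^2}{K}\ln\frac KM.$$

### 3.2. The Optimal Trade-off

These two obstructions account for the whole loss in Theorem 2.

**Theorem 5.** *For all $\Lambda\ge1$ and $N\ge K\ge1$,*

$$c_p\,\varepsilon_p(K,N,\Lambda)\ \le\ 1-\rho_p(K,N,\Lambda)\ \le\ C_p\,\varepsilon_p(K,N,\Lambda)\qquad(1<p<\infty).$$

*Moreover, $\rho_1(K,N,\Lambda)=1/(1+\Lambda)$ and $\rho_\infty(K,N,\Lambda)=1/\Lambda$.*

**The cost of depth is additive.** For $1<p<\infty$ and small $\epsilon$, a guarantee of $1-\epsilon$ takes

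$$\Theta_p\big(K+(\Lambda^r/\epsilon)^{1/(r-1)}\big)\tag{3}$$

solves. The term $K$ is necessary because, when all $Q_k\equiv1$, a budget $N<K$ gives a ratio of at most $(N/K)^{1/q}$. For $p=2$, the count is $\Theta(K+\Lambda^2/\epsilon)$.

**A few additional solves help little.** Fix $\Lambda$ and $2\le p<\infty$. With $K+m$ solves and $m\le K/2$, the optimal loss for large $K$ has order $K^{-1}\ln(K/(m+1))$. Thus $K^{0.99}$ additional solves gain only a constant factor, while $K/2$ remove the logarithm. For $1<p<2$, one pass loses order $K^{1-p}$.

**Remark 3.** The negative result for $p=\infty$ requires very large $n$. Suppose $\|g\|_\infty\le\Lambda$, and run Algorithm 2 with $N=K$ and $p=\max\{2,\epsilon^{-1}\ln((n+1)K)\}$, where $\epsilon<1$. Then $\|g\|_p\le e\Lambda$. By Hölder's inequality, the norm (1) lies between $(n+1)^{-1/p}$ and $K^{1/p}$ times its version with $q=1$. Depth ratios therefore change by a factor of at most $e^\epsilon$. By Theorem 2, one pass attains a fraction $1-O(\epsilon)$ of the $\ell_\infty$-depth once $K\ge\Lambda^2\epsilon^{-3}\ln^3((n+1)K)$.

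## 4. Existing Solution Methods

### 4.1. Guided Projections

Applied to $\mathcal E$, GPA solves all $K$ scenarios at each point it visits. By Theorem 3, every method with this property needs

$$\Omega_p\big(K\cdot(\Lambda^r/\epsilon)^{1/(r-1)}\big)$$

solves to guarantee $1-\epsilon$. The sum in (3) becomes a product, which costs a factor of order $K$ at high accuracy. By Remark 1, the comparison persists in the unweighted Euclidean norm. There, Algorithm 2 needs $O(\Lambda^2/\epsilon)$ solves per scenario, while these methods need $\Omega(K\Lambda^2/\epsilon)$.

### 4.2. Stochastic Projections and Separable Normalizations

SPA projects the incumbent onto the epigraph of a sample $S$ and solves the remaining scenarios at that point. If a resulting cut is not violated, it solves that scenario at the incumbent instead. Hosseini and Turner also propose a separable normalization, under which each scenario computes its own deepest cut in $\mathbb R^{n+1}$.

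**Proposition 2.** *Let $p=2$ and $\Lambda\ge4$.*

*(i) For every $K$, there is an instance on which SPA, with any nonempty sample $S$, gives*

$$d(\mathcal C)^2\le32\big(\Lambda^{-2}+|S|/K\big)(d^*)^2.$$

*This holds for every oracle, even if all valid cuts of the sampled scenarios are added.*

*(ii) For every even $K$, there is an instance with $n=2$ on which the exact deepest cuts of the individual scenarios give $d(\mathcal C)\le2d^*/\Lambda$.*

As $K\to\infty$ with $|S|=o(K)$, both methods stay within a constant factor of the classical guarantee in Proposition 1. On the same instances, the expected ratio of RPA tends to one.

## 5. Conclusions

In this paper, we determined how the attainable depth of Benders cuts depends on the number of classical subproblem solves. When $K$ is large compared with $\Lambda^2\log K$, the budget of one classical iteration already yields nearly deepest Euclidean cuts. The required change is to move the separation point between scenarios.

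The results assume equally likely scenarios and feasible subproblems on $D$, and the algorithms are sequential. The lower bounds are worst case over the dimension. They do not apply to methods that inspect the subproblem data, for example to share dual solutions between scenarios. We have not run computational experiments, and greater depth does not by itself guarantee a shorter BD run.

## Appendix A. Proofs of Statements

We set $r=\min\{p,2\}$ for $p<\infty$ and $r=1$ for $p=\infty$, and let $s$ be the conjugate exponent of $r$. Thus $s=\max\{q,2\}$ when $1<p<\infty$. The symbol $\lesssim$ hides factors depending only on $p$.

### A.1. Proof of Proposition 1

*Classical cuts satisfy $d(\mathcal C)\ge d^*/\|(1,\Lambda)\|_p$.*

*Proof.* Let $v_k=Q_k(0)_+$. Since $(0,v)\in\mathcal E$, we have $d^*\le\|(0,v)\|$. A point $(y,\eta)$ satisfying the cuts has $v_k\le|\eta_k|+\Lambda\|y\|_q$ for every $k$. The triangle and Hölder inequalities give

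$$d^*\le\|(0,\eta)\|+\Lambda\|y\|_q\le\|(1,\Lambda)\|_p\,\|(y,\eta)\|.\qquad\square$$

### A.2. Two Lemmas for the Upper Bounds

In Sections A.2–A.4 we take $1<p<\infty$. Both algorithms commute with a common scaling of $y$ and $\eta$, so we assume $d^*=1$. Let $y^*$ attain the first minimum in (2). Define

$$\mathcal B(a,b)=\|a\|_q^q-\|b\|_q^q-\langle\nabla\|b\|_q^q,\,a-b\rangle.$$

The first lemma collects two standard inequalities.

**Lemma 1.** *(a) There is $\kappa=\kappa_p>0$, with $\kappa\ge1/(2p)$ for $p\ge2$, such that in every $L_q$ space*

$$\mathcal B(a,b)\,(\|a\|_q+\|b\|_q)^{s-q}\ge\kappa\|a-b\|_q^s.$$

*(b) Let $\zeta_1,\dots,\zeta_K\in\mathbb R^n$ sum to zero, and let $\xi$ be their average over a uniformly random subset of size $j$. For an absolute constant $C$,*

$$(\mathbb E\|\xi\|_p^p)^{1/p}\le C\sqrt p\;j^{-1/s}\Big(\frac1K\sum_k\|\zeta_k\|_p^p\Big)^{1/p}.$$

*Proof.* (a) For distinct scalars,

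$$\mathcal B(a,b)=q(q-1)(a-b)^2\int_0^1(1-\tau)\,|b+\tau(a-b)|^{q-2}\,d\tau.$$

If $q\ge2$, use $|b+\tau(a-b)|\ge|a-b|/8$ outside an interval of length $1/4$, and integrate over the measure space.

If $q\le2$, the expression is at least $\frac{q(q-1)}2(a-b)^2(|a|+|b|)^{q-2}$. The claim follows from Hölder's inequality in the form

$$\|a-b\|_q^2\le\big\||a|+|b|\big\|_q^{2-q}\int(a-b)^2(|a|+|b|)^{q-2}.$$

(b) Work in one coordinate. The expectation of a convex function of a sample sum can only increase when sampling is done with replacement (Hoeffding 1963, Theorem 4). For independent, identically distributed, centered $X_i$, symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\sum_{i\le j}X_i\Big|^p\le(C\sqrt p)^p\,\mathbb E\Big(\sum_{i\le j}X_i^2\Big)^{p/2}\le(C\sqrt p)^p\,j^{p/r}\,\mathbb E|X_1|^p.$$

Divide by $j^p$ and sum over coordinates. $\square$

**Lemma 2.** *There are vectors $\zeta_k$ with $\sum_k\zeta_k=0$ and $\frac1K\sum_k\|\zeta_k\|_p^p\le(2q\Lambda)^p$ such that*

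$$F_k(y)\ge F_k(y^*)+\zeta_k^\top(y-y^*)+\mathcal B(y,y^*)\qquad(y\in D).$$

*For $p=2$, they satisfy $\frac1K\sum_k\|\zeta_k\|_2^2\le4\Lambda^2$.*

*Proof.* Replace $Q_k$ by the maximum of the cuts its oracle can return. This leaves it unchanged on $D$ and makes it $\Lambda$-Lipschitz on $\mathbb R^n$. Optimality of $y^*$ gives subgradients $\gamma_k$ of $(Q_k)_+^q$ at $y^*$ whose average $\bar\gamma$ satisfies

$$(\nabla\|y^*\|_q^q+\bar\gamma)^\top(y-y^*)\ge0\qquad(y\in D).$$

The subgradient inequality now gives the stated inequality with $\zeta_k=\gamma_k-\bar\gamma$.

We have $\|\gamma_k\|_p\le q\Lambda Q_k(y^*)_+^{q-1}$ and $p(q-1)=q$. Hence the average of $\|\gamma_k\|_p^p$ is at most $(q\Lambda)^p$. Centering multiplies this bound by at most $2^p$, and does not increase it when $p=2$. $\square$

### A.3. Proof of Theorem 1

*With $d^*=1$, Algorithm 1 satisfies $\mathbb E\,d(\mathcal C)^2\ge1-2\Lambda^2(1+\ln K)/K$.*

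*Proof.* Define $V_0=0$ and

$$V_t=\min_{y\in D}\Big\{t\|y\|_2^2+\sum_{i\le t}\big(2\lambda_i\varphi_i(y)-\lambda_i^2\big)\Big\}.$$

Since $2\lambda x-\lambda^2\le x_+^2$ for $\lambda\ge0$, equation (2) gives $V_K\le K\,d(\mathcal C)^2$.

Without the term $i=t$, the function in braces is minimized over $D$ at $y_t$. On $D$ it is therefore at least $V_{t-1}+\|y_t\|_2^2+t\|y-y_t\|_2^2$. Restoring that term and minimizing over $\mathbb R^n$ yields

$$V_t-V_{t-1}\ge\|y_t\|_2^2+2\lambda_tQ_{k_t}(y_t)-\lambda_t^2\Big(1+\frac{\|g_t\|_2^2}t\Big)\ge\frac{t}{t+\Lambda^2}F_{k_t}(y_t).$$

Given the past, $k_t$ is uniform among the $j=K-t+1$ remaining scenarios. Let $\xi_t$ be the average of their vectors $\zeta_k$. The variance formula for sampling without replacement gives $\mathbb E\|\xi_t\|_2^2\le4\Lambda^2/j$. Since $\mathbb EF_{k_t}(y^*)=1$, Lemma 2 gives

$$\mathbb EF_{k_t}(y_t)\ge1+\mathbb E\big[\xi_t^\top(y_t-y^*)+\|y_t-y^*\|_2^2\big]\ge1-\tfrac14\mathbb E\|\xi_t\|_2^2\ge1-\frac{\Lambda^2}j.$$

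Thus $\mathbb E(V_t-V_{t-1})\ge1-\Lambda^2/t-\Lambda^2/(K-t+1)$. Summing over $t$ completes the proof. $\square$

### A.4. Proof of Theorem 2

*With $d^*=1$, Algorithm 2 satisfies $1-\mathbb E\,d(\mathcal C)\lesssim\varepsilon_p(K,N,\Lambda)$.*

*Proof.* Let $T$ be the length of the list. Define $V_0=W_0=0$ and

$$V_t=\min_{y\in D}\{\Phi_t(y)+w_t\varphi_t(y)_+^q\},\qquad \Delta=1+\max_{0\le t\le T}(W_t-\mathbb EV_t).$$

Each copy has total weight one, so $W_T=K'$ and $V_T\le K'd(\mathcal C)^q$. As $d(\mathcal C)\le1$,

$$1-\mathbb E\,d(\mathcal C)\le\Delta/K'.\tag{4}$$

Optimality of $y_t$ gives, for $y\in D$,

$$\Phi_t(y)\ge\Phi_t(y_t)+W_t\mathcal B(y,y_t),\qquad \Phi_t(y_t)\ge V_{t-1}+w_t\|y_t\|_q^q.\tag{5}$$

**Step 1: Progress from one solve.** We claim that

$$V_t-V_{t-1}\ge w_t(1-\theta_t)F_{k_t}(y_t),\qquad \theta_t=\min\Big\{1,(q\Lambda)^r\Big(\frac{3w_t}{\kappa W_t}\Big)^{r-1}\Big\}.\tag{6}$$

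Put $v=Q_{k_t}(y_t)_+$ and $a=F_{k_t}(y_t)^{1/q}$. Since $V_t\ge V_{t-1}$, we may assume $a>0$ and $\theta_t<1$. For $y\in D$, put $\delta=\|y-y_t\|_q$ and $x=\min\{\delta/a,1\}$. Then

$$\varphi_t(y)_+^q\ge(v-\Lambda\delta)_+^q\ge v^q-q\Lambda a^qx.$$

The last inequality follows from convexity if $\delta\le a$, and its right side is nonpositive otherwise. Lemma 1(a) and $0\le s-q\le1$ give

$$\mathcal B(y,y_t)\ge\frac{\kappa\delta^s}{(2a+\delta)^{s-q}}\ge\frac\kappa3a^qx^s.$$

Insert both bounds in (5). The inequality $\alpha x-\beta x^s\le\alpha^r\beta^{1-r}$, with $\alpha=w_tq\Lambda$ and $\beta=\kappa W_t/3$, proves (6).

**Step 2: The bias from sampling without replacement.** Each $k_i$ is marginally uniform, and $\varphi_i\le Q_{k_i}$. Hence $\mathbb E\Phi_t(y^*)\le W_t$. Together with (5) and $\Phi_t(y_t)\ge W_t\|y_t\|_q^q$, this gives

$$W_t\,\mathbb E\mathcal B(y^*,y_t)\le W_t-\mathbb EV_{t-1}\le\Delta,\qquad \mathbb E\|y_t\|_q^q\le1.$$

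Apply Lemma 1(a) in the $L_q$ space of random vectors to obtain

$$(\mathbb E\|y_t-y^*\|_q^q)^{1/q}\le\Big(\frac{2\Delta}{\kappa W_t}\Big)^{1/s}.$$

Given the past, $k_t$ is uniform on the unused part of the first ordering or of its appended block. Marginally, this set is a uniformly random subset of the copies, of deterministic size $j_t$. The point $y_t$ is determined by the past. Lemma 2, Lemma 1(b) and Hölder's inequality therefore give

$$\mathbb EF_{k_t}(y_t)\ge1-\beta_t,\qquad \beta_t=2Cq\sqrt p\,\Lambda\Big(\frac{2\Delta}{\kappa j_tW_t}\Big)^{1/s}.$$

Summing (6), we find

$$\Delta\le1+\sum_tw_t\theta_t+\sum_tw_t\beta_t.\tag{7}$$

**Step 3: Bounding the sums.** The function $\omega(t)$ is nonincreasing and $t\omega(t)$ is nondecreasing. Thus $\omega(t)\le c\,\omega(t')$ whenever $c\ge1$ and $t'\le ct$. Put $\Sigma=\sum_{t=1}^{K'}\omega(t+m)$. Since $m\le K'$, we have $1\le K'\omega(K')\le2\Sigma$.

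For $t\le K'$, every weight with index in $[t/2,t]$ is at least $w_t/2$. Hence $w_t/W_t\le4/t$. Using $w_t\le\min\{1,t/\mu\}$ and $m<2\mu$, we obtain

$$w_t\theta_t\lesssim w_t\omega(t)\le\omega(\max\{t,\mu\})\le3\omega(t+m).$$

There are at most $K'$ appended entries. For them $W_t\ge K'/8$, because $w_{K'}\ge1/2$, and so $\theta_t\lesssim\omega(K')$. Altogether, $\sum_tw_t\theta_t\lesssim\Sigma$.

The same estimates, with $s\ge2$ and $w_t\le1$, give

$$\sum_t\frac{w_t}{(j_tW_t)^{1/s}}\lesssim\sum_{t=1}^{K'}\big(t(K'-t+1)\big)^{-1/s}+\sum_{i:\,2^i<\mu}\ \sum_{j=1}^{2^i}(jK')^{-1/s}\lesssim(K')^{1-2/s}.$$

Consequently, (7) becomes $\Delta\lesssim\Sigma+\Lambda\Delta^{1/s}(K')^{1-2/s}$. By Young's inequality,

$$\Delta\lesssim\Sigma+\Lambda^r(K')^{2-r}.$$

If $\omega(K')<1$, the last term equals $K'\omega(K')\le2\Sigma$, and (4) gives $1-\mathbb E\,d(\mathcal C)\lesssim\Sigma/K'$. If $\omega(K')=1$, the same conclusion holds because $\Sigma/K'\ge1/2$.

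For $N<2K$, we have $\Sigma/K'=\varepsilon_p$. For $N\ge2K$, we have $m=K'\ge N/4$, so $\Sigma/K'\le4\omega(N)\le4\varepsilon_p$.

Finally, for $p\ge2$, the bound $\kappa\ge1/(2p)$ turns (7) into $\Delta\le O(p)(\Sigma+\Lambda\sqrt\Delta)$. This gives $C_p=O(p^2)$. $\square$

### A.5. A Reduction for the Lower Bounds

All remaining instances have $D=\mathbb R^n$. Any finite maximum of affine functions is a subproblem value function, since

$$\max_i(\alpha_i+g_i^\top y)=\min\{x^+-x^-:\ x^+-x^-\ge\alpha_i+g_i^\top y\ \text{for all }i,\ x^\pm\ge0\}.$$

Its dual vertices correspond to the affine pieces. To bound a randomized algorithm's guarantee, we fix its random choices and average over a random instance.

**Lemma 3.** *In proving Theorems 3 and 4, we may bound slopes in $\ell_r$ and replace $\|y\|_q$ in (1) by $\|y\|_s$, keeping the outer exponent $q$.*

*Proof.* Nothing changes for $p\le2$. For $p>2$, every $n$ and every $\tau\in(0,1)$, there is a linear map $J:\mathbb R^n\to\mathbb R^{n'}$ with

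$$(1-\tau)\|g\|_r\le\|Jg\|_p\le\|g\|_r.$$

For $p<\infty$, this is Dvoretzky's (1961) theorem. For $p=\infty$, take $Jg=(\sigma^\top g)_{\sigma\in\{\pm1\}^n}$.

Replace $Q_k$ by $y\mapsto Q_k(J^\top y)$. Its slopes have $\ell_p$-norm at most $\Lambda$, and a solve at $y$ is an original solve at $J^\top y$. By norm duality, $\min\{\|y\|_q:J^\top y=x\}$ lies between $\|x\|_s$ and $\|x\|_s/(1-\tau)$. Thus depth ratios change by a factor of at most $1/(1-\tau)$. Let $\tau\to0$. $\square$

### A.6. Proof of Theorem 3

*With $T$ distinct points, the guarantee is at most $1-c_p\omega(T)$ for $1<p<\infty$, and at most $1/\|(1,\Lambda)\|_p$ otherwise.*

*Proof.* Use the norms of Lemma 3. Draw independent uniform signs $\sigma_1,\dots,\sigma_L$, and give every scenario the function

$$Q(y)=1-by_0+\Lambda'\max\{0,\sigma_1y_1,\dots,\sigma_Ly_L\}.$$

Take $(b,\Lambda')=(1/2,\Lambda/2)$ for $1<p<\infty$, and $(0,\Lambda)$ otherwise. All slopes have norm at most $\Lambda$. Since $Q\ge1-by_0$, we have $d^*\ge1/\|(1,b)\|_p$.

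The oracle scans $i=1,\dots,L$ in order of decreasing $|y_i|$, breaking ties by index. It returns the first piece with $\sigma_iy_i\ge0$, or $1-by_0$ if there is none. The returned piece is active at $y$.

Each inspection of a previously uninspected sign ends the scan with conditional probability at least $1/2$. Over $T$ points, the expected number of inspected signs is therefore at most $2T$. The piece $1-by_0$ requires all $L$ signs, so it is returned with probability at most $2T/L$.

Otherwise, all cuts come from a set $I$ of at most $T$ indices. For $\alpha,\beta,\gamma\ge0$, set $y_0=\alpha$, set $\sigma_iy_i=-\beta T^{-1/s}$ for $i\in I$, and set the other coordinates of $y$ to zero. With all $\eta_k=\gamma$, this point satisfies every cut provided

$$b\alpha+\Lambda'T^{-1/s}\beta+\gamma\ge1.$$

Its norm is at most $\|(\gamma,\|(\alpha,\beta)\|_s)\|_q$. Minimizing this quantity by norm duality and letting $L\to\infty$ bounds the guarantee by

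$$\frac{\|(1,b)\|_p}{\big\|\big(1,\|(b,\Lambda'T^{-1/s})\|_r\big)\big\|_p}.$$

For $p\in\{1,\infty\}$, we have $s=\infty$, and this equals $1/\|(1,\Lambda)\|_p$. Otherwise its $p$-th power is

$$\frac{2^p+1}{2^p+(1+\Lambda^rT^{1-r})^{p/r}}\le\frac{2^p+1}{2^p+1+\omega(T)},$$

which proves the claim. $\square$

### A.7. Proof of Theorem 4

*For $2\le p<\infty$ and $M=N-K+\lceil\Lambda^2\rceil\le K/100$, the loss is at least $c_p(\Lambda^2/K)\ln(K/M)$.*

*Proof.* By Lemma 3, we measure $y$ and the slopes in the Euclidean norm $|\cdot|$. Let $e_0,\dots,e_K$ be a uniformly random orthonormal basis of $\mathbb R^{K+1}$. Put

$$h(y)=\tfrac12\sqrt{1+|y|^2},\qquad g_k=\tfrac14(e_0+\Lambda e_k),\qquad Q_k(y)=h(y)-g_k^\top y.$$

The slopes have norm at most $1/2+\sqrt2\Lambda/4\le\Lambda$. Below, $y^*$ and $d^*$ refer to this smooth instance.

The algorithm receives a polyhedral instance, in which $h$ is replaced by a maximum $h_\tau$ of finitely many of its tangents. We choose $h_\tau$ and its oracle independently of the basis, with $h-\tau\le h_\tau\le h$ on $\{|y|\le2\}$. Both projections have $|y|\le1/2$, so the polyhedral instance has depth at least $d^*-\tau$.

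**Step 1: The projection.** The point $y^*$ is unique by strict convexity. It lies in the span of the $g_k$, since projecting onto that span cannot increase the objective. It is also invariant under permutations of $e_1,\dots,e_K$. Hence $y^*=x\bar g/|\bar g|$, where $\bar g$ is the average of the $g_k$ and $x$ minimizes

$$|x|^q+\big(\tfrac12\sqrt{1+x^2}-|\bar g|x\big)^q.$$

Here $|\bar g|=\frac14\sqrt{1+\Lambda^2/K}\in[1/4,\sqrt2/4]$. The derivative at zero is negative, so compactness of this interval gives $x\ge c_p>0$. Comparison with zero gives $x\le d^*\le1/2$. All scenarios have the same value $v=Q_k(y^*)\in[1/4,1/2]$.

**Step 2: Early solves are far from the projection.** Let $z_j$ be the point at which the algorithm first solves its $j$-th distinct scenario, if there is one. Put $\delta_j=x^2\Lambda^2/(16j)$. Call an index $j\in(M,K/2]$ *far* if $z_j$ does not exist or $|z_j-y^*|^2\ge\delta_j$. We show that $j$ is far with probability at least $1/2$.

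Fix a set $S$ of $j-1$ scenarios. The vector $a=e_0-\Lambda^{-1}\sum_{k\in S}e_k$ is orthogonal to $g_k$ for every $k\in S$. Moreover,

$$|a|^2\le\frac{2j}{\Lambda^2},\qquad a^\top y^*=\frac{x(1-|S|/K)}{4|\bar g|}\ge\frac x{2\sqrt2}.$$

Thus $y^*$ is at distance at least $\sqrt{\delta_j}$ from the span of $\{g_k:k\in S\}$.

Reflect the basis across this span. For fixed $S$, this multiplies the basis matrix on the right by a fixed orthogonal matrix, so it preserves the distribution. It also preserves all oracle answers for $S$. It therefore preserves the event that $z_j$ exists and the preceding scenarios form $S$, and on that event it preserves $z_j$. However, it moves $y^*$ by at least $2\sqrt{\delta_j}$. So $j$ is far for at least one basis in each reflected pair. Summing over $S$ proves the claim.

**Step 3: A distant solve gives a deficient cut.** Put $L_k=v^q-\underline Q_k(y^*)^q\ge0$. Evaluating (2) at $y^*$ gives

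$$K\big((d^*)^q-d(\mathcal C)^q\big)\ge\sum_kL_k.\tag{8}$$

An unsolved scenario has $L_k=v^q\ge1/16$.

Suppose scenario $k$ is solved exactly once, at $z$. Let $\psi$ be $h_\tau$ minus its piece returned at $z$. This function is convex, nonnegative and zero at $z$, so it is nonincreasing along the segment from $y^*$ to $z$. Let $z'$ lie on that segment at distance $\min\{1,|z-y^*|\}$ from $y^*$. Strong convexity of $h$ on $\{|y|\le2\}$ gives an absolute constant $c'>0$ with

$$\psi(y^*)\ge\psi(y^*)+\psi(z')-2\psi\Big(\frac{y^*+z'}2\Big)\ge c'|z'-y^*|^2-2\tau.$$

The cut has value at most $v-\psi(y^*)$ at $y^*$, so $L_k\ge v^{q-1}\min\{v,\psi(y^*)\}$. For an absolute constant $c\in(0,1/32]$, it follows that

$$L_k\ge c\min\{1,|z-y^*|^2\}-2\tau.$$

**Step 4: Few cuts can be replaced.** Suppose $K_0$ scenarios are unsolved. Then at most $N-K+K_0$ are solved more than once. Hence all but at most $M+2K_0$ far indices belong to scenarios solved exactly once. Since $\delta_j\le\delta_M\le1$,

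$$\sum_kL_k\ge c\Big(\sum_{j\text{ far}}\delta_j-(M+2K_0)\delta_M\Big)+\frac{K_0}{16}-2K\tau\ge c\Big(\sum_{j\text{ far}}\delta_j-M\delta_M\Big)-2K\tau.$$

By Step 2,

$$\mathbb E\sum_kL_k\ge\frac{cx^2\Lambda^2}{16}\Big(\frac12\ln\frac K{4M}-1\Big)-2K\tau.$$

For $K/M\ge100$, the parenthesis is at least $\frac18\ln(K/M)$. Insert this in (8), apply Jensen's inequality, and let $\tau\to0$. Since $d^*\in[1/4,1/2]$, the theorem follows. $\square$

### A.8. Proof of Theorem 5

*The optimal loss has order $\varepsilon_p$ for $1<p<\infty$, and the classical guarantee is optimal for $p\in\{1,\infty\}$.*

*Proof.* The endpoint cases follow from Proposition 1 and Theorem 3. For $1<p<\infty$, Theorem 2 gives the upper bound on the loss, and Theorem 3 gives the lower bound $c_p\omega(N)$.

If $p<2$, this suffices, because

$$\varepsilon_p\le\frac1N\sum_{t\le N}\omega(t)\le\frac{\omega(N)}{2-p}.$$

If $p\ge2$, put $m=N-K$ and $M=m+\lceil\Lambda^2\rceil$. There are three cases.

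- If $m\ge K/200$, then $N\le201m$, so $\varepsilon_p\le201\,\omega(N)$.
- If $m<K/200$ and $M>K/100$, then $\Lambda^2\ge N/800$, so $\varepsilon_p\le1\le800\,\omega(N)$.
- If $M\le K/100$, then $K\varepsilon_p\le\lceil\Lambda^2\rceil+\Lambda^2\ln(N/M)\lesssim\Lambda^2\ln(K/M)$, and Theorem 4 applies. $\square$

### A.9. Proof of Proposition 2

*SPA can have squared depth ratio at most $32(\Lambda^{-2}+|S|/K)$, and scenario-wise deepest cuts can have depth ratio at most $2/\Lambda$.*

*Proof.* (i) On $\mathbb R^{K+1}$, take

$$Q_k(y)=1-y_0+\tfrac\Lambda2|y_0-y_k|.$$

The slopes have norm at most $\Lambda$. Since $Q_k\ge1-y_0$, we have $(d^*)^2\ge1/2$.

The sample's projection $\bar y$ has $\bar y_k=0$ for every scenario $k\notin S$. It also has $\bar y_0>0$. Indeed, $y_0\le0$ forces all $Q_k\ge1$, whereas giving $y_0$ and the sampled coordinates a small common positive value improves on $y=0$.

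Every unsampled scenario therefore has a unique active piece at $\bar y$, which gives the cut

$$\eta_k\ge1-y_0+\tfrac\Lambda2(y_0-y_k).$$

The incumbent violates this cut, so SPA keeps it.

Put $u=1/(\Lambda/2-1)\le4/\Lambda\le1$ and $y=(-u,0,\dots,0)$. The unsampled cuts hold with $\eta_k=0$, and each sampled scenario has $Q_k(y)=2+2u\le4$. Thus $d(\mathcal C)^2\le16/\Lambda^2+16|S|/K$.

(ii) Give half of the scenarios each of the two functions

$$Q_\pm(y)=\max\big\{1\pm\Lambda y_1,\ 1+\tfrac\Lambda2(\pm y_1+y_2)\big\}.$$

The first pieces force the average of the $\eta_k$ to be at least one. As $Q_\pm(0)=1$, we get $d^*=1$.

In $\mathbb R^3$, the projection of the origin onto the half-space of the second piece is

$$\eta=\frac1{1+\Lambda^2/2},\qquad y=-\frac{\Lambda\eta}2(\pm1,1).$$

This point satisfies the first piece with equality, so it is the projection onto the scenario's epigraph. The second piece is therefore that scenario's unique Euclidean deepest cut. All these cuts hold at $y=(0,-2/\Lambda)$ and $\eta=0$, so $d(\mathcal C)\le2/\Lambda$. $\square$
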